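\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assm}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\nb}{\bar\nu}

\title{One Cell Suffices: Identifiability and Sharp Conditioning of
Many-Body Interatomic Potentials from Periodic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine learning interatomic potentials are trained on the energies and forces
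of small periodic cells and then used in much larger systems. Once the cutoff
exceeds half the cell, each label mixes all body orders and several periodic
images of each cluster. We prove that no information is lost. In three
dimensions, for every lattice and every finite cutoff, the energies or forces
of $n$ atoms in one fixed cell determine all rotation-invariant potentials of
body orders $2,\dots,n$ simultaneously, and no higher order. We also determine
the cost. If $R$ is the ratio of the cutoff to the cell size, the stability
constant of the $(\nu+1)$-body potential is $\exp(R^{\nu+o(1)})$ for every
lattice and every $\nu\ge2$. The same exponent governs the number of noisy
labels needed for accurate recovery. The main tool is a sampling inequality
for rotated lattices.
\end{abstract}

\section{Introduction}
Machine learning interatomic potentials (MLIPs) are useful because a model
fitted to small systems can be evaluated on large ones. For materials, the
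reference data are electronic structure calculations in periodic cells. Their
cost keeps the cells small, often smaller than the range of the model.
Training sets dominated by cells of only a few atoms have nevertheless
produced successful potentials \cite{Meziere,Pickard}.

Moment tensor potentials and the atomic cluster expansion
\cite{Shapeev,Drautz,Dusson} have finite range and finite body order. In such
models the energy per cell of a periodic configuration $\bm x$ is
\[
  E_V(\bm x)=\sum_{\nu=1}^{\nb}\ \sum_{c}V^{(\nu)}(c),
\]
where $c$ runs over the clusters of $\nu+1$ atoms in the infinite periodic
structure, modulo lattice translations.

Torabi, Ho, Ortner and Qiu \cite{THOQ} asked whether a fit to such sums
estimates only the total energy or also the potentials $V^{(\nu)}$. They showed
that a single potential is recovered when the clusters are independent. They
also observed that different body orders can cancel, and left open the case of
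several body orders and dependent clusters. Periodic data are an extreme
instance of that case. A cell with $n$ atoms has $3n$ degrees of freedom,
however many clusters lie within the cutoff. Clusters that differ by moving
individual atoms through lattice vectors always occur together. If the
corresponding contributions could cancel, two models would agree on every
training configuration and disagree in a larger simulation.

We show that rotation invariance rules this out, and we quantify how close to
cancellation one can come. Let $R$ be the cutoff divided by the cell size. For
every lattice we obtain the following results.
\begin{enumerate}
\item The energies alone, or the forces alone, in one fixed cell determine
$V^{(1)},\dots,V^{(\nb)}$ if and only if $n\ge\nb+1$. There is no condition on
$R$ (Theorem~\ref{thm:ident}).
\item The recovery is stable, with constant at most
$\exp(CR^{\max(\nb,2)+\varepsilon})$. For smooth potentials, the mean-square
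force error in the training cell therefore bounds the worst-case force error
in systems of any size (Theorem~\ref{thm:stab} and
Corollary~\ref{cor:transfer}).
\item For $\nb\ge2$ the exponent is optimal, so it equals the correlation
order. It also determines the sample complexity of recovery to accuracy
$R^{-C}$ from noisy labels, even under active learning
(Theorems~\ref{thm:lower} and~\ref{thm:sample}).
\end{enumerate}
The statements are nonparametric. They apply to the difference of any two
models of finite range and body order, whatever their architecture.

\paragraph{Related work}
The formulation as an inverse problem is due to \cite{THOQ}. Chong et al.\
\cite{Chong} found numerically that fitted models need not reproduce the
reference body-order decomposition. For pair kernels in particle dynamics,
identifiability is studied through the coercivity condition of \cite{Lu}. These
works do not analyze the mixing of periodic images.

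The closest mathematical results come from the Steinhaus tiling problem, which
concerns the periodizations of a function of one vector variable over all
rotations of $\mathbb Z^d$ \cite{Beck,Kol,KW}. Uniqueness for a single pair
potential follows from the classical zero-counting argument used there, and
Kovrijkine \cite{KovPer} proved $L^2$ estimates for such periodizations in
higher dimensions. For $\nu\ge2$, the potential lives on $\R^{3\nu}$ but only
three rotation parameters are available. The observed frequencies then fill a
set of codimension $3\nu-3$, and no longer a union of spheres.

Our proof leads to a count of nearly congruent lattice simplices. Exact
congruences and coincidences in $\mathbb Z^3$ are treated arithmetically in
\cite{BD,Baake}. To handle every lattice we use the integral inequalities of
Eskin, Margulis and Mozes \cite{EMM}, iterated as in \cite{KKLM}. Wigman
\cite{Wigman} applied the former to close pairs in planar lattices. We also use
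Yomdin's Remez inequality for discrete sets \cite{Yomdin}, in an argument
modelled on quantitative Logvinenko--Sereda theorems \cite{KovLS}.

\paragraph{Scope and limitations}
We treat one chemical species in three dimensions. Identifiability requires a
training density that is positive almost everywhere. This allows singular
repulsion but not hard cores. The quantitative upper bounds require a lower
bound on conditional densities. Constants depend on the shape of the cell, and
the polynomial dependence on $n$ is not optimized. For pair potentials we
determine the exponent only for rational lattices.

\paragraph{Outline}
Section~\ref{sec:form} introduces the periodic observation model.
Section~\ref{sec:theory} contains the results, and Section~\ref{sec:ex} gives
examples that delimit them. The appendices prove the lattice counting estimate,
the sampling inequality and the lower bound.

\section{Background and Problem Formulation}\label{sec:form}
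\subsection{Many-body potentials in a periodic cell}
Let $\Lambda\subset\R^3$ be a lattice. We choose the unit of length so that the
cell $\T=\R^3/\Lambda$ has volume one. Let $\Lambda^*$ be the dual lattice and
$\ell$ the length of a shortest nonzero vector of $\Lambda$. The cutoff in
these units is $R$. We assume $R\ge1$, since smaller cutoffs are covered by
$R=1$.

Let $\cV_\nu(R)$ be the space of real $C^1$ functions $u$ on $(\R^3)^\nu$ such
that
\[
 (r_0,\dots,r_\nu)\longmapsto u(r_1-r_0,\dots,r_\nu-r_0)
\]
is invariant under $O(3)$ and under permutations, and vanishes whenever some
$|r_i-r_j|\ge R$. A potential of correlation order at most $\nb$ is an element
$u=(u^{(1)},\dots,u^{(\nb)})$ of
$\cV_{\le\nb}(R):=\cV_1(R)\times\dots\times\cV_{\nb}(R)$. Its energy per cell at
$\bm x=(x_0,\dots,x_{n-1})\in\T^n$ is
\begin{equation}\label{eq:energy}
 E_u(\bm x)=\sum_{\nu=1}^{\nb}\frac1{(\nu+1)!}
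 \sum_{i_0,\dots,i_\nu=0}^{n-1}\ \sideset{}{'}\sum_{\bm a\in\Lambda^\nu}
 u^{(\nu)}(x_{i_1}+a_1-x_{i_0},\dots,x_{i_\nu}+a_\nu-x_{i_0}).
\end{equation}
The prime requires $(i_0,0),(i_1,a_1),\dots,(i_\nu,a_\nu)$ to be distinct. In
particular, atoms interact with their own periodic images. The forces are
$-\nabla E_u$. Counting the nonzero terms gives, for $s\in\{0,1\}$,
\begin{equation}\label{eq:Z}
 \|\nabla^sE_u\|_\infty\le Z\max_\nu\|\nabla^su^{(\nu)}\|_\infty,
 \qquad Z:=C(nR^3)^{\nb+1}.
\end{equation}

We write $\hat f(\xi)=\int f(z)e^{-2\pi i\xi\cdot z}\,dz$. The periodization
$\cP f(\bm y):=\sum_{\bm a\in\Lambda^\nu}f(\bm y+\bm a)$ has Fourier
coefficients $\hat f(\bm k)$, $\bm k\in(\Lambda^*)^\nu$. Rotations act
diagonally, $Q\bm k=(Qk_1,\dots,Qk_\nu)$, and $dQ$ is the Haar probability
measure on $SO(3)$. The positive constants $c,C$, and those implicit in
$\lesssim$, may change from line to line. They depend only on $\Lambda$, the
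correlation order, and the parameters $\varepsilon$ and $m$ where these occur.

\subsection{Statistical model}
Training configurations are drawn from a probability density $p$ on $\T^n$. If
$u$ is the difference between a fitted potential and the reference potential,
the root-mean-square energy and force errors are
\[
 \cL_0(u):=\inf_{e\in\R}\|E_u-e\|_{L^2(p)},\qquad
 \cL_1(u):=\|\nabla E_u\|_{L^2(p)}.
\]
The constant $e$ absorbs the one-body energy. The population least-squares loss
with weights $w_{\rm E},w_{\rm F}$ is at least
$w_{\rm E}\cL_0(u)^2+w_{\rm F}\cL_1(u)^2$. A known term shared by the model and
the reference, such as a singular repulsive core, cancels in $u$.

\begin{assm}[Sampling density]\label{assm}
The density $p$ is positive almost everywhere, and the conditional density of
each atom given the others is at least $p_0>0$.
\end{assm}

Uniformly random structures have $p_0=1$. A canonical Gibbs density
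$p\propto e^{-\beta H}$ has $p_0=e^{-\beta B}$, at any temperature, if moving
one atom changes $H$ by at most $B$. We make no independence assumption on the
clusters.

\section{Theoretical results}\label{sec:theory}
We first identify the part of a potential that the loss controls directly. A
sampling inequality then shows that this part controls the rest. Throughout,
\[
 \gamma_\nu:=\max(\nu,2),\qquad
 \cK_\nu:=\{\bm k\in(\Lambda^*)^\nu:\ k_j\ne0\text{ for all }j,\
 k_1+\dots+k_\nu\neq0\}.
\]

\subsection{Population geometry}
\begin{lemma}[Observed frequencies]\label{lem:bessel}
Let Assumption~\ref{assm} hold and let $n\ge\nu+1$. For $u\in\cV_{\le\nu}(R)$
and $s\in\{0,1\}$,
\[
 p_0^{\nu+1}\int_{SO(3)}\sum_{\bm k\in\cK_\nu}|2\pi\bm k|^{2s}\,
 \bigl|\widehat{u^{(\nu)}}(Q\bm k)\bigr|^2\,dQ\le\cL_s(u)^2 .
\]
\end{lemma}

\begin{proof}
The conditional density of one atom given any subset of the others is an
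average of full conditional densities, so it is at least $p_0$. By the chain
rule, the conditional density of $(x_0,\dots,x_\nu)$ given the remaining atoms
is at least $p_0^{\nu+1}$.

Fix the remaining atoms and group the terms of \eqref{eq:energy} by their index
tuples. The terms of order $\nu$ whose tuple is a permutation of
$(0,\dots,\nu)$ add up to $\cP u^{(\nu)}(x_1-x_0,\dots,x_\nu-x_0)$. Every other
group is independent of at least one of $x_0,\dots,x_\nu$. For
$\bm k\in\cK_\nu$, all components of $(-\sum_jk_j,k_1,\dots,k_\nu)$ are
nonzero. Hence the Fourier coefficient of $E_u-e$ at this frequency is
$\widehat{u^{(\nu)}}(\bm k)$, which equals $\widehat{u^{(\nu)}}(Q\bm k)$ by
rotation invariance. Apply Bessel's inequality to $\nabla^s(E_u-e)$ and average
over the remaining atoms.
\end{proof}

For large $R$, the lattice $(\Lambda^*)^\nu$ is far too sparse to determine a
general function of range $R$. The main analytic result of this paper is that
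its rotations suffice.

\begin{theorem}[Sampling on rotated lattices]\label{thm:sampling}
For every $\Lambda$, $\nu\ge1$ and $\varepsilon>0$ there is a constant $C$ with
the following property. If $R\ge1$ and $f\in L^2(\R^{3\nu})$ is supported in
$[-R,R]^{3\nu}$, then
\[
 \|f\|_2^2\le\exp\bigl(CR^{\gamma_\nu+\varepsilon}\bigr)
 \int_{SO(3)}\sum_{\bm k\in\cK_\nu}|\hat f(Q\bm k)|^2\,dQ .
\]
\end{theorem}

The proof occupies Appendices~\ref{app:count} and~\ref{app:sampling}.

\subsection{Recovery of all body orders}
From now on, $K$ denotes a quantity of the form
\[
 K=(n/p_0)^C\exp\bigl(CR^{\gamma_{\nb}+\varepsilon}\bigr).
\]

\begin{theorem}[Stability]\label{thm:stab}
Let Assumption~\ref{assm} hold, and let $n\ge\nb+1$, $\varepsilon>0$ and
$s\in\{0,1\}$. Every $u\in\cV_{\le\nb}(R)$ satisfies the following estimates.
\begin{enumerate}
\item[(i)] For the highest order,
\[
 \|\nabla^su^{(\nb)}\|_2\le p_0^{-(\nb+1)/2}
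 \exp\bigl(CR^{\gamma_{\nb}+\varepsilon}\bigr)\,\cL_s(u).
\]
\item[(ii)] For every $\nu\le\nb$,
\[
 \|\nabla^su^{(\nu)}\|_2\le
 K\Bigl(\cL_s(u)+\sum_{\nu'>\nu}\|\nabla^su^{(\nu')}\|_\infty\Bigr).
\]
\item[(iii)] If $m\ge2$ and $\|u^{(\nu)}\|_{C^m}\le1$ for all $\nu$, then
\[
 \max_\nu\|\nabla^su^{(\nu)}\|_\infty\le K\,\cL_s(u)^\vartheta,\qquad
 \vartheta:=\Bigl(1+\frac{3\nb}{2(m-1)}\Bigr)^{-\nb}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Theorem~\ref{thm:sampling} to $u^{(\nb)}$ if $s=0$, and to each
of its partial derivatives if $s=1$. Then use Lemma~\ref{lem:bessel}.

For (ii), apply (i) to the truncation $(u^{(1)},\dots,u^{(\nu)})$. By
\eqref{eq:Z}, its loss is at most
$\cL_s(u)+Z\sum_{\nu'>\nu}\|\nabla^su^{(\nu')}\|_\infty$.

For (iii), put $b_\nu=\|\nabla^su^{(\nu)}\|_\infty$. Since $b_\nu\le C$, we may
assume $\cL_s(u)\le1$. The Gagliardo--Nirenberg inequality on $\R^{3\nu}$ reads
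\[
 \|g\|_\infty\le C\|g\|_2^{\theta_\nu}\|\nabla^{m-1}g\|_\infty^{1-\theta_\nu},
 \qquad\theta_\nu=\frac{m-1}{m-1+3\nu/2}\ge\theta_{\nb}.
\]
Together with $b_\nu\le C$, it gives
$b_\nu\le C\|\nabla^su^{(\nu)}\|_2^{\theta_{\nb}}$. By (ii), the numbers
$S_\nu=\cL_s(u)+\sum_{\nu'>\nu}b_{\nu'}$ satisfy
$S_{\nu-1}\le S_\nu+C(KS_\nu)^{\theta_{\nb}}$. Starting from
$S_{\nb}=\cL_s(u)$, we obtain $S_0\le K^C\cL_s(u)^{\vartheta}$ after $\nb$
steps.
\end{proof}

The exponent $\vartheta$ tends to one as $m\to\infty$. Section~\ref{sec:self}
shows that the Lipschitz estimate (i) can fail for the lower orders.

\begin{theorem}[Identifiability]\label{thm:ident}
Let $\Lambda$ and $R$ be arbitrary, let $p>0$ almost everywhere, and let
$s\in\{0,1\}$. Then $\cL_s$ is a norm on $\cV_{\le\nb}(R)$ if and only if
$n\ge\nb+1$.
\end{theorem}

\begin{proof}
Let $n\ge\nb+1$ and $\cL_s(u)=0$. By continuity $E_u$ is constant, so its loss
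also vanishes for the uniform density. Theorem~\ref{thm:stab}(ii) gives
successively $u^{(\nb)}=0,\dots,u^{(1)}=0$.

If $n\le\nb$, every cluster of $\nb+1$ atoms contains two images of the same
atom, so it has diameter at least $\ell$. Any $u^{(\nb)}$ supported on clusters
of smaller diameter has zero energy.
\end{proof}

\begin{corollary}[Transfer to arbitrary systems]\label{cor:transfer}
Let the hypotheses of Theorem~\ref{thm:stab}(iii) hold. Consider any finite or
infinite arrangement of atoms in which each atom has at most $z$ neighbours
within distance $R$. The force that $u$ exerts on any atom is at most
$(1+z)^{\nb}K\cL_1(u)^\vartheta$.
\end{corollary}

\begin{proof}
At most $(1+z)^{\nb}$ clusters contribute to this force, and each contributes
at most $C\max_\nu\|\nabla u^{(\nu)}\|_\infty$.
\end{proof}

\begin{rem}[Singular repulsion]
For a Gibbs density that vanishes at collisions, Theorem~\ref{thm:ident}
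applies but Assumption~\ref{assm} fails. For every $\tau>0$, the squared loss
under the uniform density is at most
$\tau^{-1}\cL_s(u)^2+4|\{p<\tau\}|\,\|\nabla^sE_u\|_\infty^2$. Hence (iii)
persists with a weaker modulus of continuity, determined by the core.
\end{rem}

\subsection{Gram matrices of linear models}
Let $U=U_1\times\dots\times U_{\nb}$, where each $U_\nu\subset\cV_\nu(R)$ is
finite-dimensional. Choose $A\ge1$ such that
$\|\nabla^sv\|_\infty\le A\|\nabla^sv\|_2$ on each $U_\nu$.

\begin{corollary}[Joint Gram matrix]
Under the hypotheses of Theorem~\ref{thm:stab}, every $u\in U$ satisfies
\[
 \sum_\nu\|\nabla^su^{(\nu)}\|_2\le(1+AK)^{\nb}\cL_s(u).
\]
Thus, in a basis that is orthonormal for $\sum_\nu\|\nabla^su^{(\nu)}\|_2^2$,
the population Gram matrix of the energy $(s=0)$ or force $(s=1)$ observations
has smallest eigenvalue at least $(1+AK)^{-2\nb}$.
\end{corollary}

\begin{proof}
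Put $S_\nu=\cL_s(u)+A\sum_{\nu'>\nu}\|\nabla^su^{(\nu')}\|_2$. By
Theorem~\ref{thm:stab}(ii), $S_{\nu-1}\le(1+AK)S_\nu$.
\end{proof}

\subsection{Sharpness of the exponent}
We call $\Lambda$ \emph{rational} if its Gram matrix is proportional to a
rational matrix. The three cubic lattices and all their supercells are
rational.

\begin{theorem}[Nearly invisible potentials]\label{thm:lower}
Let $\gamma=\nu$ if $\nu\ge2$. If $\nu=1$, let $\gamma=2$ for rational
$\Lambda$ and $\gamma=3/2$ otherwise. For all sufficiently large $R$ there is a
smooth $u\in\cV_\nu(R)$ such that $\|u\|_2=1$, $\|u\|_{C^m}\le R^{C_m}$ for
every $m$, and
\[
 |E_u(\bm x)|+|\nabla E_u(\bm x)|\le n^{\nu+1}\exp(-cR^\gamma)
 \qquad\text{for all }n\text{ and all }\bm x\in\T^n .
\]
\end{theorem}

The construction is in Appendix~\ref{app:lower}. Define the stability constant
\[
 \kappa_{\nu,s}(R):=\sup_{0\ne u\in\cV_\nu(R)}\frac{\|\nabla^su\|_2}{\cL_s(u)} .
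\]
Theorems~\ref{thm:stab}(i) and~\ref{thm:lower}, with the Poincar\'e inequality
$\|\nabla u\|_2\ge c\|u\|_2/R$, determine its growth.

\begin{corollary}[Conditioning law]\label{cor:law}
Fix a lattice $\Lambda$, an order $\nu\ge2$, a number of atoms $n\ge\nu+1$, and
a density satisfying Assumption~\ref{assm}. For $s\in\{0,1\}$,
\[
 \lim_{R\to\infty}\frac{\log\log\kappa_{\nu,s}(R)}{\log R}=\nu .
\]
For $\nu=1$ and rational $\Lambda$, the limit is $2$.
\end{corollary}

\begin{rem}[Origin of the exponent]
The following count explains the result informally. Up to frequency $t$, the
cell provides about $t^{3\nu}$ Fourier coefficients. An invariant potential of
range $R$ has about $(Rt)^{3\nu-3}$ degrees of freedom at these frequencies. The
data outnumber the unknowns beyond $t=R^{\nu-1}$. Lower frequencies are
recovered by analytic continuation, at a cost of $e^{Rt}=e^{R^\nu}$. The
difficulty is to show that the coefficients are not redundant, for any lattice
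and in any region of frequency space.
\end{rem}

\subsection{Finite-sample recovery}
Let $\mathcal B$ be the set of $V\in\cV_{\le\nb}(R)$ with
$\|V^{(\nu)}\|_{C^2}\le1$ for all $\nu$. Suppose that each energy and each
force component is observed with independent $\mathcal N(0,\sigma^2)$ noise,
where $0<\sigma\le1$. An estimator $\widehat V$ has \emph{accuracy $\tau$} if
$\max_\nu\|\widehat V^{(\nu)}-V^{(\nu)}\|_\infty\le\tau$.

\begin{theorem}[Sample complexity]\label{thm:sample}
Let $n\ge\nb+1$ and $\tau,\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] Let Assumption~\ref{assm} hold and let
$N\ge(K/\tau)^C\log(2/\delta)$. For every $V\in\mathcal B$, least squares over a
fixed finite net of $\mathcal B$, applied to the energies of $N$ independent
configurations, has accuracy $\tau$ with probability at least $1-\delta$.
\item[(ii)] Let $\nb\ge2$, let $R$ be large, and let $\tau\le R^{-C}$. Consider
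any procedure that observes the energies and forces of $N$ adaptively chosen
configurations in $\T^n$. If it has accuracy $\tau$ with probability at least
$3/4$ for every $V\in\mathcal B$, then
\[
 N\ge\sigma^2n^{-2(\nb+1)}\exp(cR^{\nb}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The elements of $\mathcal B$ are uniformly Lipschitz. For $0<h<1$, they
therefore admit an $h$-net $\mathcal B_h\subset\mathcal B$ in the maximum norm
with $\log\#\mathcal B_h\le C(R/h)^{3\nb}$. Let $\zeta_\alpha$ be the noise in
the $\alpha$th energy. Up to a term independent of $W$, the empirical loss of
$W\in\mathcal B_h$ is the average of
\[
 E_{W-V}(\bm x_\alpha)^2-2\zeta_\alpha E_{W-V}(\bm x_\alpha).
\]
These variables have mean $\|E_{W-V}\|_{L^2(p)}^2$, and by \eqref{eq:Z} they are
sub-Gaussian with parameter $CZ^2$. Suppose that
$N\ge Ch^{-4}\log(2\#\mathcal B_h/\delta)$. With probability at least
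$1-\delta$, all the averages are then within $Z^2h^2$ of their means. On this
event the minimizer satisfies $\cL_0(\widehat V-V)^2\le3Z^2h^2$. Apply
Theorem~\ref{thm:stab}(iii) to $(\widehat V-V)/2$ and take $h=(\tau/K)^C$.

(ii) Take $u\in\cV_{\nb}(R)$ from Theorem~\ref{thm:lower} and let
$V=u/\|u\|_{C^2}$. Since $\|u\|_\infty\ge cR^{-3\nb/2}$, we have
$\|V\|_\infty>2\tau$ if the constant in $\tau\le R^{-C}$ is large. The procedure
thus distinguishes $V$ from $0$, and the two laws of the data are at total
variation distance at least $1/2$. By Pinsker's inequality their relative
entropy is at least $1/2$. By the chain rule it is at most
$N\sup(|E_V|^2+|\nabla E_V|^2)/(2\sigma^2)$. Theorem~\ref{thm:lower} now gives
the claim.
\end{proof}

For fixed $n$, $p_0$, $\sigma$ and $\nb\ge2$, the number of labels needed for
accuracy $R^{-C}$ is therefore $\exp(R^{\nb+o(1)})$.

\section{Examples}\label{sec:ex}
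Three explicit examples show which features of the results cannot be relaxed.

\subsection{Potentials without rotation invariance}
Let $a$ be a shortest nonzero vector of $\Lambda$. Let $g$ be a narrow bump
centred near, but not at, $a/2$, and put $f(z)=g(z)-g(z+a)$. Then
$u(z)=f(z)+f(-z)$ is a nonzero pair potential. It is invariant under exchange of
the two atoms, and $\cP u=0$. Without rotation invariance, identifiability
therefore fails as soon as the range exceeds $\ell/2$.

\subsection{Potentials of infinite range}
Let $\Lambda=\mathbb Z^3$ and $\hat u(\xi)=e^{-\pi|\xi|^2}\sin(\pi|\xi|^2)$. Then
\[
 u(z)=\operatorname{Im}\bigl[(1-i)^{-3/2}e^{-\pi(1+i)|z|^2/2}\bigr]
\]
is a nonzero radial pair potential with Gaussian decay. Since $\hat u$ vanishes
on $\mathbb Z^3$, we have $\cP u=0$, and all forces vanish for every $n$. Finite
range thus cannot be replaced by exponential decay.

\subsection{Cancellation across body orders}\label{sec:self}
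Let $R>\ell$ and $n\ge3$, and let $p$ be uniform. Let $z_0$ be the number of
shortest nonzero vectors of $\Lambda$. Choose a smooth $v\neq0$ supported in
$(0,\frac12\min(\ell,R-\ell))$. Choose a smooth $0\le\chi_\delta\le1$ supported
in $(\ell-\delta,\ell+\delta)$ with $\chi_\delta(\ell)=1$. With
$r_{ij}=|r_i-r_j|$, set
\[
 u^{(1)}=-2z_0\,v(r_{01}),\qquad
 u^{(2)}=\sum_{\{i,j,k\}=\{0,1,2\}}\chi_\delta(r_{ij})\,v(r_{ik}),
\]
where the sum is over the six orderings. For small $\delta$, outside a set of
configurations of measure $O(\delta)$, the factor $\chi_\delta$ detects only the
$z_0$ nearest images of atom $i$. The two energies then cancel exactly. On the
exceptional set $E_u$ is bounded uniformly in $\delta$. Hence
$\cL_0(u)=O(\delta^{1/2})$, while $u^{(1)}$ is fixed. The $L^2$ estimate of
Theorem~\ref{thm:stab}(i) therefore does not extend to lower orders.

\section{Conclusion and Future Work}
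One periodic cell determines every term of a rotation-invariant many-body
expansion, provided that it holds as many atoms as the largest cluster. The
size of the cell affects only the conditioning. This gives a rigorous basis for
training on small cells, and also a limit to it. When the range is much larger
than the cell, some three-body errors are suppressed by a factor $\exp(-cR^2)$
and some four-body errors by $\exp(-cR^3)$. No choice of configurations within
that cell avoids this loss.

Three questions remain open: (i) the exponent for pair potentials in irrational
lattices, which lies between $3/2$ and $2$; (ii) the improvement obtained by
varying the shape and volume of the cell; and (iii) recovery when hard cores
exclude part of configuration space.

\appendix
\section{Near-coincidences of a lattice and its rotations}\label{app:count}
For $T\ge1$, $\eta>0$ and $Q\in SO(3)$, define
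\[
 S_{T,\eta}(Q)=\{(a,a')\in\Lambda^2:\ |a|\le T,\ |Qa-a'|\le\eta\},\qquad
 \omega_{T,\eta}(Q)=\#S_{T,\eta}(Q)\ge1.
\]

\begin{proposition}\label{prop:moments}
For every $\nu\geq 1$, $\varepsilon>0$ and all large $T$,
\[
 \text{\rm(a)}\quad\int\omega_{T,3/T}(Q)^2\,dQ\lesssim T^\varepsilon,
 \qquad\qquad
 \text{\rm(b)}\quad\int\omega_{T,T^{1-\gamma_\nu}}(Q)^\nu\,dQ
 \lesssim T^\varepsilon .
\]
\end{proposition}

We express the count in terms of the following linear maps of $\R^3\times\R^3$:
\[
 g_{T,X}(y,y')=\bigl(T^{-1}y,\ T(y'+X\times y)\bigr),\qquad X\in\R^3 .
\]
In this appendix, $\mathbb E$ is the average over $X\in[-1,1]^3$.

\subsection{An estimate on exterior powers}
\begin{lemma}\label{lem:contract}
There is an absolute constant $C_0\ge1$ such that
$\mathbb E\,|g_{T,X}w|^{-2}\le C_0|w|^{-2}$ for all $T\ge1$, $1\le i\le5$ and
$0\ne w\in\bigwedge^i\R^6$.
\end{lemma}

\begin{proof}
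Write $\R^4=\R e_0\oplus\R^3$. Identify $(y,y')$ with
$e_0\wedge y+{*y'}\in\bigwedge^2\R^4$, where $*$ is the Hodge star of $\R^3$.
Then $g_{T,X}$ is induced by $A_TU_X\in SL_4(\R)$, where
\[
 A_T=\begin{pmatrix}T^{-3/2}&0\\0&T^{1/2}I\end{pmatrix},\qquad
 U_X=\begin{pmatrix}1&0\\X&I\end{pmatrix}.
\]
We use the standard isomorphisms of $SL_4(\R)$-modules
\[
 \textstyle\bigwedge^5\R^6\cong\R^6,\qquad
 \bigwedge^4\R^6\cong\bigwedge^2\R^6\cong\mathfrak{sl}_4,\qquad
 \bigwedge^3\R^6\cong\operatorname{Sym}^2\R^4\oplus\operatorname{Sym}^2(\R^4)^* .
\]
It suffices to treat a unit vector $w$ in each of these four irreducible
modules.

On the cube we have $|U_Xw|\gtrsim1$. Call a component \emph{contracted} if
$A_T$ multiplies it by a negative power of $T$. As the formulas below show, the
contracted components of $U_Xw$ are bounded by a constant times the norm of the
contracted part of $w$. If that norm is below a small absolute constant, then
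$|A_TU_Xw|\gtrsim1$ and we are done. We may therefore assume that it is
$\gtrsim1$.

\emph{Case 1: $w=(y,y')\in\R^6$.} The contracted component is $y$, so
$|g_{T,X}w|\gtrsim T^{-1}+T|y'+X\times y|$. On lines in a fixed direction
orthogonal to $y$, the map $X\mapsto y'+X\times y$ is affine with speed
$\gtrsim1$. The claim follows from
\begin{equation}\label{eq:line}
 \int_\R(T^{-1}+T|r|)^{-2}\,dr=2.
\end{equation}

\emph{Case 2: $w=\left(\begin{smallmatrix}b&v^\top\\v&S\end{smallmatrix}\right)
\in\operatorname{Sym}^2(\R^4)^*$,} with action $w\mapsto g^{-\top}wg^{-1}$. The
blocks $v$ and $S$ become $T(v-SX)$ and $T^{-1}S$, and only $S$ is contracted.
Apply \eqref{eq:line} on lines parallel to an eigenvector of $S$ whose
eigenvalue has largest modulus.

\emph{Case 3: $w=\left(\begin{smallmatrix}b&v^\top\\v'&S\end{smallmatrix}\right)
\in\mathfrak{sl}_4$,} with action by conjugation. The blocks $v$ and $S$ become
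$T^{-2}v$ and $S+Xv^\top$, and only $v$ is contracted. With $X_0=-Sv/|v|^2$, we
have $|S+Xv^\top|\ge|v|\,|X-X_0|$. The claim follows because $|X-X_0|^{-2}$ has
uniformly bounded integral over the cube.

\emph{Case 4: $w=\left(\begin{smallmatrix}b&v^\top\\v&S\end{smallmatrix}\right)
\in\operatorname{Sym}^2\R^4$,} with action $w\mapsto gwg^\top$. The blocks
become $T^{-3}b$, $T^{-1}(v+bX)$ and $TS(X)$, where
\[
 S(X)=S+Xv^\top+vX^\top+bXX^\top .
\]
Thus $|b|+|v|\gtrsim1$. Let $X_0$ minimize $|S(X)|$ on the cube. The difference
$S(X)-S(X_0)$ is the symmetric part of $(X-X_0)(2v+b(X+X_0))^\top$. Therefore
\[
 |S(X)|\ge\tfrac12|S(X)-S(X_0)|\gtrsim|X-X_0|\,|2v+b(X+X_0)| .
\]
If $|v|\ge4|b|$, the right-hand side is $\gtrsim|X-X_0|$, and we conclude as in
Case 3. Otherwise $|b|\gtrsim1$. With $X_1=-X_0-2v/b$, we then obtain
\[
 |g_{T,X}w|\gtrsim T^{-3}+T\min(|X-X_0|,|X-X_1|)^2 .
\]
The integral $\int_{\R^3}(T^{-3}+T|Y|^2)^{-2}\,dY$ is finite and independent of
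$T$, which completes the proof.
\end{proof}

\subsection{The second moment (Proposition~\ref{prop:moments}(a))}
\begin{proof}
The first two steps follow the method of \cite{EMM,KKLM}. Let
$\Delta\subset\R^6$ be a lattice. For a subspace $L$ spanned by lattice vectors,
let $d(L)$ be the covolume of $L\cap\Delta$ in $L$, with $d(\{0\})=1$. Put
$\alpha_i(\Delta)=\max_{\dim L=i}1/d(L)$. We use two facts from the geometry of
numbers \cite[Lemmas 3.1 and 5.6]{EMM}:
\begin{equation}\label{eq:gon}
 \#\{v\in\Delta:|v|\le r\}\le C_r\max_{0\le i\le6}\alpha_i(\Delta),\qquad
 d(L\cap L')\,d(L+L')\le d(L)\,d(L').
\end{equation}

\emph{Step 1: one scale.} Fix $T_0\ge2$ with $T_0^\varepsilon\ge C_0+1$. Let
$\Omega\ge1$ bound the norms of $g_{T_0,X}^{\pm1}$ on all exterior powers, for
$X\in[-1,1]^3$. We claim that, for $1\le i\le5$,
\begin{equation}\label{eq:system}
 \mathbb E\,\alpha_i(g_{T_0,X}\Delta)^2\le C_0\alpha_i(\Delta)^2+
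 \Omega^4\max_{1\le j\le\min(i,6-i)}\alpha_{i-j}(\Delta)\alpha_{i+j}(\Delta).
\end{equation}
Let $L$ attain $\alpha_i(\Delta)$. If every other $L'$ of dimension $i$ has
$d(L')>\Omega^2d(L)$, then $g_{T_0,X}L$ attains $\alpha_i(g_{T_0,X}\Delta)$ for
all $X$, and Lemma~\ref{lem:contract} applies. Otherwise \eqref{eq:gon} gives
$\alpha_i^2\le\Omega^2\alpha_{i-j}\alpha_{i+j}$ with
$j=i-\dim(L\cap L')\ge1$, and we use
$\alpha_i(g_{T_0,X}\Delta)\le\Omega\alpha_i(\Delta)$. This proves
\eqref{eq:system}.

Set $\lambda=1/(5\Omega^4)$ and $\Psi=\sum_{i=0}^6\lambda^{i(6-i)}\alpha_i^2$.
Then $\lambda^{i(6-i)}\alpha_{i-j}\alpha_{i+j}\le\lambda^{j^2}\Psi\le\lambda\Psi$.
Since $\alpha_0$ and $\alpha_6$ are invariant, \eqref{eq:system} yields
\[
 \mathbb E\,\Psi(g_{T_0,X}\Delta)\le(C_0+1)\Psi(\Delta)
 \le T_0^\varepsilon\Psi(\Delta).
\]

\emph{Step 2: iteration.} Direct multiplication gives
\[
 g_{T_0,X_l}\cdots g_{T_0,X_1}=g_{T_0^l,X},\qquad
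 X=X_1+T_0^{-2}X_2+\dots+T_0^{-2(l-1)}X_l .
\]
Let the $X_j$ be independent and uniform on $[-1,1]^3$. Since
$|X-X_1|_\infty\le1/3$, the density of $X$ is at least $1/8$ on
$[-\frac12,\frac12]^3$. Applying Step 1 $l$ times, we obtain for $T=T_0^l$
\begin{equation}\label{eq:alpha}
 \int_{[-1/2,1/2]^3}\max_i\alpha_i(g_{T,X}\Delta)^2\,dX
 \le C(\Delta,\varepsilon)\,T^\varepsilon .
\end{equation}
Changing $T$ by a factor of at most $T_0$ changes each $\alpha_i$ by a bounded
factor, so \eqref{eq:alpha} holds for all $T\ge1$.

\emph{Step 3: Cayley coordinates.} Identify $X$ with the matrix
$y\mapsto X\times y$. Finitely many charts
\[
 Q=Q_0(I-X)^{-1}(I+X),\qquad X\in[-\tfrac12,\tfrac12]^3,
\]
cover $SO(3)$, and Haar measure has bounded density in each. For one such chart,
consider the lattice
\[
 \Delta=\{(a+Q_0^{-1}a',\ a-Q_0^{-1}a'):\ a,a'\in\Lambda\}.
\]
If $(y,y')\in\Delta$ corresponds to $(a,a')$, then
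$y'+X\times y=(I-X)Q_0^{-1}(Qa-a')$. Hence $(a,a')\in S_{T,3/T}(Q)$ implies
$|y|\le5T$ and $|y'+X\times y|\le6/T$, so that $|g_{T,X}(y,y')|\le8$. Part (a)
now follows from \eqref{eq:gon} and \eqref{eq:alpha}.
\end{proof}

\subsection{Higher moments (Proposition~\ref{prop:moments}(b))}
\begin{proof}
For $\nu\le2$ the claim follows from (a). Let $\nu\ge3$ and
$\eta=T^{1-\nu}\le T^{-2}$, and write $S=S_{T,\eta}$ and
$\omega=\omega_{T,\eta}$. For large $T$ we have $\eta<\ell/2$. An element of
$S(Q)$ is then determined by its first component, and $\omega\lesssim T^3$. We
split the integral at $\omega=C_1T$, for a large constant $C_1$.

\emph{Rotations with $\omega<C_1T$.} For $a\neq0$, the set
$\{Q:|Qa-a'|\le\eta\}$ has measure $\lesssim\eta^2/|a|^2$. If it is nonempty,
then $\{Q:|Qa-a'|\le3/T\}$ has measure $\gtrsim T^{-2}/|a|^2$. Summing over
$(a,a')$ and using (a), we find
$\int(\omega-1)\,dQ\lesssim\eta^2T^{2+\varepsilon}$. Therefore
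\[
 \int_{\omega<C_1T}\omega^\nu\,dQ\le1+CT^{\nu-1}\int(\omega-1)\,dQ
 \lesssim1+T^{3-\nu+\varepsilon}\lesssim T^\varepsilon .
\]

\emph{Rotations with $\omega\ge C_1T$.} Let $\Pi$ be the set of pairs
$((a,a'),(b,b'))$ that lie in $S(Q)^2$ for at least one $Q$. Such a pair lies in
$S_{T,3/T}(Q')^2$ for all $Q'$ within distance $T^{-2}$ of $Q$. These $Q'$ have
measure $\gtrsim T^{-6}$, so (a) gives
\begin{equation}\label{eq:pairs}
 \#\Pi\lesssim T^{6+\varepsilon}.
\end{equation}
Put $\rho(a,b)=\max(|a|,|b|)\,|a\times b|$. For a pair in $\Pi$ with
$\rho(a,b)>0$, we claim that
\begin{equation}\label{eq:meas}
 \bigl|\{Q:(a,a'),(b,b')\in S(Q)\}\bigr|\lesssim\eta^3/\rho(a,b).
\end{equation}
Suppose that $|a|\ge|b|$, and fix $Q_1$ in this set. Any other element is
$Q_1e^Y$ with $|Y|\le\pi$ and $|Y\times a|,|Y\times b|\le\pi\eta$. The part of
$Y$ orthogonal to $a$ lies in a disc of radius $\pi\eta/|a|$. Given that part,
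the component along $a$ lies in an interval of length
$2\pi\eta|a|/|a\times b|$. Haar measure has bounded density in $Y$, so
\eqref{eq:meas} follows.

Now let $H\ge C_1T$ and $H\le\omega(Q)<2H$, and let $c_1>0$ be small. For
$0<|a|\le T$, the vectors $b\in\Lambda$ with $|b|\le|a|$ and
$\rho(a,b)\le c_1H$ lie in a cylinder of length $2|a|$ and radius
$h=\min(|a|,c_1H/|a|^2)$. Their number is
\[
 \lesssim|a|(1+h^2)\le T+|a|^2h\le T+c_1H .
\]
For $a=0$, only $b=0$ occurs. If $c_1$ is small and $C_1$ is large, at least
half of the $\omega(Q)^2$ pairs in $S(Q)^2$ therefore have $\rho>c_1H$. By
\eqref{eq:pairs} and \eqref{eq:meas},
\[
 \int_{H\le\omega<2H}\omega^\nu\,dQ\lesssim H^{\nu-2}\,\#\Pi\,\frac{\eta^3}{H}
 \lesssim T^{3(\nu-3)}\,T^{6+\varepsilon}\,T^{3-3\nu}=T^\varepsilon .
\]
There are $O(\log T)$ dyadic values of $H$, and $\varepsilon$ is arbitrary.
\end{proof}

\section{Proof of the sampling inequality}\label{app:sampling}
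Let $D=3\nu$, and define a measure on $\R^D$ by
$\mu=\int\sum_{\bm k\in\cK_\nu}\delta_{Q\bm k}\,dQ$. For a large integer $T$,
set
\[
 t=T^{\gamma_\nu-1},\qquad J=tT.
\]
Partition $\R^D$ into half-open cubes of side $t$, called \emph{blocks}.
Partition each block into $J^D$ \emph{subcubes} of side $1/T$. A subcube $I$ is
\emph{heavy} if $\mu(I)\ge T^{-D}/4$.

\subsection{Distribution of the observed frequencies}
\begin{lemma}\label{lem:heavy}
For every $\varepsilon>0$ and all large $T$, every block contains at least
$T^{-\varepsilon}J^D$ heavy subcubes.
\end{lemma}

\begin{proof}
Let $B$ be a block with centre $\xi_B$. For each $Q$, the cube $Q^{-1}B$
contains $t^D+O(t^{D-1})$ points of $(\Lambda^*)^\nu$. Those outside $\cK_\nu$
lie in $\nu+1$ sublattices of rank $D-3$, so there are $O(t^{D-3})$ of them.
Thus $\mu(B)\ge t^D/2$, and the heavy subcubes of $B$ carry mass at least
$t^D/4$.

Choose a radial Schwartz function $\varphi\ge0$ on $\R^3$ such that
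$\varphi\ge1$ on the ball of radius $2$ and $\hat\varphi$ is supported in the
unit ball. Put $\Phi(\xi)=\prod_{j=1}^\nu\varphi(\xi_j)$. By Poisson summation,
\[
 h(\xi):=\int\sum_{\bm k\in(\Lambda^*)^\nu}T^D\Phi\bigl(T(\xi-Q\bm k)\bigr)\,dQ
 =\int\sum_{\bm a\in\Lambda^\nu}\hat\Phi(\bm a/T)\,
 e^{2\pi iQ\bm a\cdot\xi}\,dQ .
\]
On each subcube $I$ we have $h\ge T^D\mu(I)$. Consequently
\begin{align*}
 T^D\sum_{I\subset B}\mu(I)^2
 &\le\int h(\xi)^2\,\Phi\Bigl(\frac{\xi-\xi_B}t\Bigr)\,d\xi\\
 &\le t^D\iint\sum_{\bm a,\bm a'}
 \bigl|\hat\Phi(\bm a/T)\,\hat\Phi(\bm a'/T)\,
 \hat\Phi\bigl(t(Q\bm a-Q'\bm a')\bigr)\bigr|\,dQ\,dQ'.
\end{align*}
A term in the last sum vanishes unless $(a_j,a_j')\in S_{T,1/t}(Q'^{-1}Q)$ for
every $j$. By Proposition~\ref{prop:moments}(b), the right-hand side is
therefore at most
\[
 Ct^D\int\omega_{T,1/t}(Q)^\nu\,dQ\le Ct^DT^{\varepsilon/2}.
\]
This bound does not depend on $B$. By the Cauchy--Schwarz inequality, the number
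of heavy subcubes in $B$ is at least
$(t^D/4)^2/\sum_I\mu(I)^2\ge cT^{-\varepsilon/2}J^D$.
\end{proof}

\subsection{A discrete Remez inequality}
The next lemma is a version of Yomdin's inequality \cite{Yomdin}. We derive it
from two classical results.
\begin{itemize}
\item Let $g\neq0$ be a real polynomial of degree at most $d$ on $\R^D$. The
$\rho$-neighbourhood of the part of $\{g=0\}$ in a ball of radius $r$ has
volume at most $C_D\sum_{j=1}^D(d\rho)^jr^{D-j}$ \cite{Wongkew}.
\item Let $B$ be a convex body and $S\subset B$ a set of positive measure. Every
real polynomial $P$ of degree at most $q$ satisfies
$\sup_B|P|\le(4D|B|/|S|)^q\sup_S|P|$ \cite{BG}.
\end{itemize}

\begin{lemma}\label{lem:remez}
There is $c_D>0$ with the following property. Let $Y$ be a finite set that meets
the closures of at least $\theta J^D$ subcubes of a block $B$, and let
$1\le q\le c_D\theta J$. Then every complex polynomial $P$ of degree at most $q$
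satisfies $\sup_B|P|\le(8D/\theta)^q\max_Y|P|$.
\end{lemma}

\begin{proof}
Let $M>\max_Y|P|$ and $g=|P|^2-M^2$. By the first result, the closed subcubes of
$B$ that meet $\{g=0\}$ have total volume at most
$C(q/J)|B|\le\theta|B|/2$. On every other closed subcube that meets $Y$ we have
$g<0$. Hence $|P|<M$ on a subset of $B$ of measure at least $\theta|B|/2$. Apply
the second result to $\operatorname{Re}(e^{i\phi}P)$ for each real $\phi$, and
let $M$ decrease to $\max_Y|P|$.
\end{proof}

\subsection{Conclusion of the proof (Theorem~\ref{thm:sampling})}
\begin{proof}
Let $0<\varepsilon<1/4$. Choose
\[
 T=\lceil C_2R^{1/(1-2\varepsilon)}\rceil,\qquad\theta=T^{-\varepsilon},\qquad
 q=\lceil C_1Rt/\theta\rceil .
\]
The constant $C_1\ge1$ depends only on $D$ and is fixed below. We then take
$C_2$ so large that Lemma~\ref{lem:heavy} applies and
$2C_1R\le c_DT^{1-2\varepsilon}$. The latter gives $q\le c_D\theta J$.

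Put $F=\hat f$. For each block $B$, let $P_B$ be the Taylor polynomial of $F$ of
degree $q-1$ at the centre, and let $e_B=\sup_B|F-P_B|$. Then
\[
 e_B\le(t/2)^q\sum_{|\alpha|=q}\frac1{\alpha!}\sup_B|\partial^\alpha F| .
\]
If $G$ is the Fourier transform of an $L^2$ function supported in $[-R,R]^D$,
the Plancherel--P\'olya inequality gives
$\sum_B\sup_B|G|^2\le CR^D\|G\|_2^2$, since $t\ge1/R$. We apply this to
$G=\partial^\alpha F$, for which $\|G\|_2\le(2\pi R)^q\|F\|_2$. Using
$\sum_{|\alpha|=q}1/\alpha!=D^q/q!$, we obtain
\begin{equation}\label{eq:taylor}
 \Bigl(\sum_Be_B^2\Bigr)^{1/2}\le CR^{D/2}
 \Bigl(\frac{e\pi DRt}{q}\Bigr)^q\|F\|_2 .
\end{equation}

In the closure of each heavy subcube of $B$, choose a point where $|F|$ is
smallest. At these points $|F|\le s_B$, where
$s_B^2:=4T^D\int_B|F|^2\,d\mu$. Lemmas~\ref{lem:heavy} and~\ref{lem:remez},
applied to $P_B$, give
\[
 \sup_B|F|\le(8D/\theta)^q(s_B+2e_B).
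\]
Take the $\ell^2$ norm over the blocks and use \eqref{eq:taylor}:
\[
 \|F\|_2\le2J^{D/2}\Bigl(\frac{8D}\theta\Bigr)^q\|F\|_{L^2(\mu)}
 +C(Rt)^{D/2}\Bigl(\frac{8e\pi D^2}{C_1}\Bigr)^q\|F\|_2 .
\]
Since $Rt\le q$, the last term is at most $\frac12\|F\|_2$ when $C_1$ is large.
Thus
\[
 \|f\|_2\le4J^{D/2}(8D/\theta)^q\,\|F\|_{L^2(\mu)} .
\]
The logarithm of this constant is
$\lesssim RT^{\gamma_\nu-1+\varepsilon}\log T\lesssim
R^{\gamma_\nu+O_\nu(\varepsilon)}$. Since $\varepsilon$ is arbitrary, the
theorem follows.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We find an invariant function that is concentrated in space and in frequency,
and whose Fourier transform vanishes at all dual lattice points in the region of
concentration.

\emph{Step 1: a concentrated space.} Let $D=3\nu$. With $z_0=0$, the formula
$|\bm z|_*^2=\sum_{0\le i<j\le\nu}|z_i-z_j|^2$ defines a Euclidean norm on
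$\R^D$. It is invariant under $O(3)$ and under permutations of the $\nu+1$
atoms. Let $\mathcal H_q$ be the space of functions
$P(\bm z)e^{-\pi|\bm z|_*^2}$, where $P$ is a real polynomial of degree at most
$q$.

In coordinates $y$ that are orthonormal for $|\cdot|_*$, this space is spanned
by the Hermite functions $h_\alpha$ with $|\alpha|\le q$. These are orthonormal
eigenfunctions of the Fourier transform, and Mehler's formula gives
$\sum_\alpha2^{-|\alpha|}h_\alpha(y)^2=Ce^{-c|y|^2}$. Moreover, differentiation
maps $\mathcal H_q$ to $\mathcal H_{q+1}$ with $L^2$ operator norm at most
$C\sqrt{q+1}$. Let $g\in\mathcal H_q$ have $\|g\|_2=1$, where $q\ge2$. The
Cauchy--Schwarz and Sobolev inequalities then give
\begin{equation}\label{eq:hermite}
 |g(\bm z)|+|\nabla g(\bm z)|\le C2^qe^{-c|\bm z|^2},\qquad
 |\hat g(\xi)|\le C2^qe^{-c|\xi|^2},\qquad\|g\|_{C^m}\le q^{C_m}.
\end{equation}

\emph{Step 2: its invariant part.} Let $D'=3\nu-3$ for $\nu\ge2$ and $D'=1$ for
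$\nu=1$. The $O(3)$-invariant polynomials have transcendence degree $D'$, the
codimension of a generic orbit. They are integral over the subring that is also
invariant under the finite permutation group. That subring therefore contains
$D'$ algebraically independent elements. Multiply monomials in these elements by
$\prod_{i<j}|z_i-z_j|^2\,e^{-\pi|\bm z|_*^2}$. For large $q$, this produces a
subspace $\mathcal H_q'\subset\mathcal H_q$ of dimension at least $cq^{D'}$. Its
elements are fully invariant and vanish when two atoms coincide.

\emph{Step 3: removing the low frequencies.} Fix first a large constant $A$ and
then a small constant $c_0$. Set
\[
 q=\lfloor c_0R^\gamma\rfloor,\qquad\lambda=A\sqrt q/R,\qquad
 t=A\sqrt q\,\lambda=A^2q/R .
\]
For $g\in\mathcal H_q'$, let $W(\bm z)=\lambda^{D/2}g(\lambda\bm z)$. We require
that $\hat W(\bm k)=0$ for all $\bm k\in(\Lambda^*)^\nu$ with $|\bm k|\le t$.
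Since $W$ is real and even, these are at most $Ct^D$ real linear conditions. If
$\nu=1$ and $\Lambda$ is rational, then $\hat W$ is radial, and the squared
lengths in $\Lambda^*$ are integer multiples of a fixed number. Only $Ct^2$
conditions are then needed. For large $R$, the counts compare as follows:
\[
\begin{array}{l|c|c}
 &\text{conditions, at most}&\text{dimension, at least}\\\hline
 \nu\ge2&C(A^2c_0)^{3\nu}R^{3\nu(\nu-1)}&c\,c_0^{3\nu-3}R^{3\nu(\nu-1)}\\
 \nu=1,\ \gamma=3/2&C(A^2c_0)^3R^{3/2}&c\,c_0R^{3/2}\\
 \nu=1,\ \gamma=2&C(A^2c_0)^2R^2&c\,c_0R^2
\end{array}
\]
For small $c_0$ there is therefore a solution with $\|g\|_2=\|W\|_2=1$.

If $|\bm k|>t$, then $|\bm k|/\lambda>A\sqrt q$. For $A$ large,
\eqref{eq:hermite} gives
$|\hat W(\bm k)|\le C\lambda^{-D/2}e^{-q}e^{-c|\bm k|^2/(2\lambda^2)}$. Since
$\lambda^{\pm1}\le R^C$, summing the Fourier series yields
$\|\cP W\|_{C^1}\le R^Ce^{-q}$.

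\emph{Step 4: the cutoff.} Let $\chi$ be smooth, with $\chi=1$ on $[0,\frac12]$
and $\chi=0$ on $[1,\infty)$. Then $u=\chi(|\bm z|_*/R)\,W$ belongs to
$\cV_\nu(R)$. On the support of $W-u$ we have $\lambda|\bm z|\ge cA\sqrt q$. For
$A$ large, \eqref{eq:hermite} gives in the same way
\[
 \|W-u\|_2+\|\cP(W-u)\|_{C^1}\le R^Ce^{-q}.
\]
Thus $\|u\|_2\ge\frac12$, $\|\cP u\|_{C^1}\le R^Ce^{-q}$ and
$\|u\|_{C^m}\le R^{C_m}$. Because $u$ vanishes when two atoms coincide, the
prime in \eqref{eq:energy} can be dropped, and
\[
 E_u(\bm x)=\frac1{(\nu+1)!}\sum_{i_0,\dots,i_\nu}
 \cP u(x_{i_1}-x_{i_0},\dots,x_{i_\nu}-x_{i_0}).
\]
It follows that $|E_u|+|\nabla E_u|\le n^{\nu+1}R^Ce^{-q}$. Normalizing $u$
completes the proof.
\end{proof}

\end{document}
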